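\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\allowdisplaybreaks

\begin{document}

\title{On convergence of the thinned output of a particle filter to an independent sample from the target distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A particle filter resamples by reading a jump process whose sojourn times are the importance weights, so its final particles come in a natural order. We show that, in this order, they can be treated like the output of a Markov chain sampler: after discarding both ends and thinning, what remains is close in total variation to an independent sample from the target. For multinomial resampling with $N$ particles and $T$ steps, particles at least $d$ places from each other and from the ends are jointly within $CN\exp\{-cd/(B^{5}T)\}$ of such a sample, where $B$ bounds the normalised expected future weights. For bounded $B$, a spacing of order $T\log N$ therefore suffices, and for $\log N\le T\le\sqrt N$ this order cannot in general be reduced. For stratified and systematic resampling with $T$ fixed we obtain the bound $CN\exp\{-cd^{1/5}\}$, provided that the weights are bounded and have a density bounded below near their mean, uniformly in the parent.
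\end{abstract}

\section{Introduction}

The particle filter (Gordon et al., 1993) is a principal source of properly weighted samples in the sense of Liu and Chen (1998). Given a distribution $\eta_{0}$, Markov kernels $M_{1},\ldots,M_{T}$ and nonnegative weight functions $G_{0},\ldots,G_{T-1}$, it approximates the target $\pi:=\eta_{T}$, where
\begin{equation}\label{flow}
\eta_{t+1}(\dd y):=\frac{1}{\eta_{t}(G_{t})}\int\eta_{t}(\dd x)G_{t}(x)M_{t+1}(x,\dd y).
\end{equation}
A population of $N$ particles is drawn from $\eta_{0}$ and is then weighted, resampled and moved $T$ times. Integrals under $\pi$ are estimated by averages over the final particles $X_{T}^{1},\ldots,X_{T}^{N}$. The state may contain the whole past, in which case $\pi$ is a distribution of trajectories.

The final particles are not usually regarded as a sample from $\pi$. Under multinomial resampling, a particle chosen at random has in general a bias of order $1/N$ (Del Moral et al., 2007; Chan et al., 2014). Different particles are also dependent. Under strong mixing, the current states of $q=o(N)$ particles are nearly independent, with an error that is a power of $q/N$ (Del Moral, 2004; Karjalainen et al., 2023). Randomly chosen trajectories, however, begin to share ancestors when $q$ is of order $\sqrt{N/T}$, even if all weights are equal. For systematic resampling, consistency itself can fail when the particles are presented in an unfavourable order (Douc et al., 2005; Gerber et al., 2019). Accurate samples are therefore obtained by running the filter repeatedly, inside a Markov chain (Andrieu et al., 2010, 2018) or a rejection loop (Golowich et al., 2026). Each run then yields at most one draw.

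For weighted samples forming a Markov chain, Malefaki and Iliopoulos (2005) proposed to use each weight as the sojourn time of a jump process. Under suitable conditions the value of this process at a large time is approximately $\pi$--distributed, so that importance sampling has a burn--in period just as MCMC has; see also Andral et al.\ (2024). Their argument does not reach the particle filter. There the weighted particles are not a Markov chain, and every step divides the weights by their random total, which couples each particle to all the others.

Our purpose is to prove that the conclusion holds for the particle filter nevertheless, and in a joint form. Keep the offspring in the order of their parents, as the usual implementations with linear cost do. Under the conditions of Theorems \ref{main} and \ref{systematic}, particles at well separated places, away from the two ends, are then nearly independent and $\pi$--distributed. The algorithm is not changed, no further weights are computed, and the places are fixed in advance. For multinomial resampling and bounded expected future weights, a single run contains of the order of $N/(T\log N)$ such trajectories, with a total error smaller than any prescribed power of $1/N$. For stratified and systematic resampling, with fixed $T$ and bounded weights satisfying a minorisation condition, it contains of the order of $N/(\log N)^{5}$.

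Section 2 describes the filter through its jump processes and gives the result for multinomial resampling. Section 3 contains examples, the last of which shows that the spacing $T\log N$ is of the right order. Section 4 treats stratified and systematic resampling, which require a different argument. The longer proofs are collected in an Appendix.

\section{Jump processes associated with a particle filter}

All state spaces are standard Borel, $T\ge1$, and $\|\mu\|:=\sup_{A}|\mu(A)|$. Multiplying $G_{t}$ by a constant affects neither \eqref{flow} nor the algorithm. We may thus suppose that $\eta_{t}(G_{t})=1$, although the user need not know these normalisations.

\begin{definition}\label{filter}
Let $X_{0}^{1},\ldots,X_{0}^{N}$ be independent draws from $\eta_{0}$. Given generation $t<T$, put
\[
\xi_{t}^{i}:=G_{t}(X_{t}^{i}),\qquad W_{t}:=\sum_{i=1}^{N}\xi_{t}^{i},\qquad\Lambda_{t}:=N/W_{t}.
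\]
The jump process of generation $t$ visits the particles $1,\ldots,N$ in turn during $[0,N)$, and spends an interval of length $\Lambda_{t}\xi_{t}^{i}$ at particle $i$. Draw reading times $s_{t}^{1}\le\cdots\le s_{t}^{N}$ in $[0,N)$ independently of the past. The parent of particle $k$ of generation $t+1$ is the particle visited at time $s_{t}^{k}$. The states $X_{t+1}^{k}$ are drawn independently from $M_{t+1}(x,\cdot)$, where $x$ is the state of the parent. If $W_{t}=0$, intervals of equal length are used.
\end{definition}

In {\em multinomial} resampling the reading times are the order statistics of $N$ independent uniform variates; apart from the order of the particles, this is the filter of Gordon et al.\ (1993). In {\em stratified} resampling $s_{t}^{k}=k-1+U_{t}^{k}$ with independent $U_{t}^{k}\sim\mathcal U(0,1)$. In {\em systematic} resampling the same formula is used with all $U_{t}^{k}$ equal to a single uniform variate (Kitagawa, 1996; Carpenter et al., 1999).

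\begin{definition}
Let $d\ge1$ be an integer. Indices $k_{1}<\cdots<k_{q}$ are called $d$--spaced if $k_{b+1}-k_{b}\ge d$ for $b=0,\ldots,q$, where $k_{0}:=0$ and $k_{q+1}:=N+1$.
\end{definition}

Write $Q_{t}(x,\dd y):=G_{t}(x)M_{t+1}(x,\dd y)$ and $h_{s,t}:=Q_{s}\cdots Q_{t-1}1$. Thus $h_{s,t}(x)$ is the expected product of the weights collected between times $s$ and $t$ from state $x$. We have $h_{t,t}=1$, $h_{t,t+1}=G_{t}$ and $\eta_{s}(h_{s,t})=1$. We assume that
\begin{equation}\label{B}
h_{s,t}(x)\le B\quad\mbox{for all $x$ and all $0\le s\le t\le T$.}
\end{equation}
This is the condition used by Andrieu et al.\ (2018) for particle MCMC. For fixed $T$ it holds as soon as the weights are bounded.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, under multinomial resampling and \eqref{B}, all $d$--spaced indices satisfy
\[
\big\|\Prob\{(X_{T}^{k_{1}},\ldots,X_{T}^{k_{q}})\in\cdot\}-\pi^{\otimes q}\big\|\le CN\exp\Big\{-\frac{cd}{B^{5}T}\Big\}.
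\]
\end{theorem}

\begin{corollary}\label{thin}
Under the same assumptions, let $0<\alpha<1$ and $c^{-1}B^{5}T\log(CN/\alpha)\le d\le N/2$. Then $X_{T}^{d},X_{T}^{2d},\ldots,X_{T}^{qd}$, with $q=\lfloor(N+1)/d\rfloor-1$, can be coupled with $q$ independent draws from $\pi$ so that the two samples coincide with probability at least $1-\alpha$.
\end{corollary}

Any procedure valid for independent samples can thus be applied to the thinned output, at a cost of $\alpha$ in its error probability. The case $q=1$ of the theorem also shows where the familiar bias of order $1/N$ lies: at the two ends of the list.

The proof of Theorem \ref{main} is in the Appendix. It starts from the fact that the descendants of different initial particles are properly weighted jointly. Call the descendants of $X_{0}^{j}$ {\em family} $j$; they occupy consecutive places in every generation. Let $\mathcal F_{t}$ be generated by the states and the genealogy up to generation $t$, and put
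\[
Z_{t}:=\prod_{s<t}\frac{W_{s}}{N},\qquad\gamma_{t}^{j}:=Z_{t}\sum_{k\ {\rm in\ family}\ j}\delta_{X_{t}^{k}}.
\]
Note that $Z_{t+1}$ is $\mathcal F_{t}$--measurable. We write $(N)_{m}:=N(N-1)\cdots(N-m+1)$.

\begin{lemma}\label{joint}
Under multinomial resampling the $N$ family trees, with their states, are exchangeable. For any set $S$ of $m$ families and bounded functions $f_{j}$,
\begin{equation}\label{multi}
\E\Big\{\prod_{j\in S}\gamma_{t+1}^{j}(f_{j})\,\Big|\,\mathcal F_{t}\Big\}=\frac{(N)_{m}}{N^{m}}\prod_{j\in S}\gamma_{t}^{j}(Q_{t}f_{j}).
\end{equation}
Hence $\E\bigotimes_{j\in S}\gamma_{T}^{j}$ is a constant multiple of $\pi^{\otimes m}$.
\end{lemma}

\begin{proof}
The offspring numbers are multinomial and, given these numbers, the children of each parent are independent draws. This rule does not depend on the order of the parents, so exchangeability follows by induction on $t$. Given $\mathcal F_{t}$, the pairs (family, state) of generation $t+1$ are a rearrangement of $N$ independent copies of a pair $(I,X)$ such that
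\begin{equation}\label{pair}
NZ_{t+1}\E\{f(X);I=j\,|\,\mathcal F_{t}\}=\gamma_{t}^{j}(Q_{t}f).
\end{equation}
When the product in \eqref{multi} is expanded, different families must use different copies, and there are $(N)_{m}$ such choices. The last assertion follows by iteration, since the initial particles are independent.
\end{proof}

For two families this identity underlies the variance estimators of Lee and Whiteley (2018); see also C\'erou et al.\ (2011). It is useful here because the probability that a given family covers a given place turns out to be, up to an exponentially small error, a polynomial of degree one in the weight of each nearby family. This is the content of Lemma \ref{renewal}, a renewal theorem for sampling without replacement. Neyman (1982) proved that such probabilities are asymptotically proportional to the sizes. We need the corrections to proportionality, since these are what cancel the bias.

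\section{Examples}

\subsection{Sampling/importance resampling}

Let $T=1$, $\eta_{0}=g$, $G_{0}=w=\pi/g\le B$, and let $M_{1}$ leave the state unchanged. This is the method of Rubin (1987), with $N$ values resampled out of $N$. As $N\to\infty$, the offspring numbers of the first few draws become independent Poisson variates with means $w(X_{0}^{i})$. The first resampled value therefore has a limit density proportional to $(1-e^{-w})g$, which in general differs from $\pi$. So the ends do have to be discarded. By Theorem \ref{main}, the middle value converges to $\pi$ exponentially fast in $N$.

\subsection{Smoothing in hidden Markov models}

Let $M_{t}$ be the transition of a hidden chain and $G_{t}$ the likelihood of the observation at time $t$. Assume the usual mixing conditions $M_{t}(x,\cdot)\le aM_{t}(x',\cdot)$ and $G_{t}(x)\le aG_{t}(x')$ for all $x,x',t$. Then $h_{s,t}(x)\le a^{2}h_{s,t}(x')$, and integrating over $x'$ gives \eqref{B} with $B=a^{2}$ for every $T$. Replacing the state by the trajectory does not change $h_{s,t}$. Corollary \ref{thin} thus provides nearly independent draws of the whole hidden trajectory from its posterior distribution, at a spacing of order $T\log N$.

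\subsection{Equal weights: the spacing cannot be reduced}

Let $G_{t}\equiv1$, let each $M_{t}$ leave the state unchanged and let $\eta_{0}=\pi$ have no atoms. Then $B=1$. Two particles of the same family are equal, which has probability zero for independent draws. Under multinomial resampling, $q$ particles at randomly chosen distinct places belong to different families with probability
\[
\{(N)_{q}/N^{q}\}^{T}\le\exp\{-Tq(q-1)/(2N)\}.
\]
Random selection therefore fails beyond $q$ of order $\sqrt{N/T}$. Regular thinning goes on to $q$ of order $N/(T\log N)$, and the next proposition shows that it stops there.

\begin{proposition}\label{sharp}
There are absolute constants $c_{0}>0$ and $N_{0}$ such that, in this model with multinomial resampling, if $N\ge N_{0}$, $\log N\le T\le\sqrt N$, $d\le c_{0}T\log N$ and $q=\lfloor(N+1)/d\rfloor-1$, then
\[
\big\|\Prob\{(X_{T}^{d},\ldots,X_{T}^{qd})\in\cdot\}-\pi^{\otimes q}\big\|\ge1-N^{-1/4}.
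\]
\end{proposition}

\section{Stratified and systematic resampling}

Under these schemes the offspring number of a particle depends on where its interval lies relative to the grid of reading times. The families are in general no longer exchangeable, and Lemma \ref{joint} is not available. We assume that the weights have an absolutely continuous component near their mean: there is $\beta\in(0,1/2]$ such that, for all $t<T$, all $x$ and all Borel sets $A\subset[1-\beta,1+\beta]$,
\begin{equation}\label{minor}
M_{t}(x,\{y:G_{t}(y)\in A\})\ge\beta\,{\rm Leb}(A),
\end{equation}
where $M_{0}(x,\cdot):=\eta_{0}$. On a Euclidean space this holds if each $M_{t}(x,\cdot)$ has a density bounded below, uniformly in $x$, near a point where $G_{t}$ is continuously differentiable, equals its mean $\eta_{t}(G_{t})$ and has nonzero gradient. The condition carries over to trajectories.

\begin{theorem}\label{systematic}
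Assume \eqref{B} and \eqref{minor}. There are $c,C>0$, depending only on $T$, $B$ and $\beta$, such that under stratified or systematic resampling all $d$--spaced indices satisfy
\[
\big\|\Prob\{(X_{T}^{k_{1}},\ldots,X_{T}^{k_{q}})\in\cdot\}-\pi^{\otimes q}\big\|\le CN\exp\{-cd^{1/5}\}.
\]
\end{theorem}

A spacing of order $(\log N)^{5}$ is thus sufficient. In contrast to Theorem \ref{main}, we do not control the dependence on $T$, and we do not claim that the exponent $1/5$ is sharp.

The proof finds exchangeability at a coarser scale. A childless particle influences the future only through its weight, which can be altered so that different pieces of the genealogy fit together. As in the splitting construction of Nummelin (1978), condition \eqref{minor} allows us to {\em mark} particles at random, without changing the filter, so that whatever the parent,
\[
\Prob\{\mbox{the particle is marked and its weight lies in }\dd v\}=\beta\,\one_{[1-\beta,1+\beta]}(v)\,\dd v.
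\]
Given the parents, the pairs (mark, state) of a generation are independent. Put $u_{t}:=U_{t}^{1}$ for systematic resampling and $u_{t}:=1/2$ for stratified resampling, and let $\mathcal I:=(\beta/8,\beta/4)$.

\begin{definition}\label{cut}
Every $k\in\{1,\ldots,N-1\}$ is a cut of order $0$. Such a $k$ is a cut of order $t+1$ if $U_{t}^{k}$ and $U_{t}^{k+1}$ are within $\beta/8$ of $u_{t}$ and, for some cut $i$ of order $t$, particle $i+1$ of generation $t$ is marked and its interval begins in $k-1+u_{t}+\mathcal I$ and ends in $k+u_{t}-\mathcal I$. This particle is called the link of $k$.
\end{definition}

The interval of a link lies strictly between $s_{t}^{k}$ and $s_{t}^{k+1}$, so a link has no children. Cutting generation $t$ after each particle whose index is a cut of order $t$ divides it into two end pieces and a number of {\em blocks}. Let
\[
\mathcal E_{t}:=\{|\Lambda_{s}-1|\le\beta/4\mbox{ for all }s<t\}.
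\]

\begin{lemma}\label{blocks}
Under the assumptions of Theorem \ref{systematic} the following hold for $t\le T$, with constants depending only on $T,B,\beta$.\\
{\rm(a)} Given $\mathcal E_{t}$, the number of blocks and the two end pieces, the blocks of generation $t$ are exchangeable.\\
{\rm(b)} For every $\ell\ge1$, the probability that $\mathcal E_{t}$ occurs and some $\ell$ consecutive elements of $\{1,\ldots,N-1\}$ include fewer than $c\ell$ cuts of order $t$ is at most $CN^{C}e^{-c\ell}$.
\end{lemma}

From this lemma we deduce that reading the jump process at separated times is equivalent in law, up to a small error, to rejection sampling from particles at separated places. Since rejection sampling is exact, the theorem follows by induction on the generation.

\section*{Appendix}
\appendix
\setcounter{section}{1}
\setcounter{lemma}{0}

The positive constants $c,C$ may change from line to line. They are absolute except in the proofs of Lemma \ref{blocks} and Theorem \ref{systematic}. We write $\|\mu\|_{1}$ for the total mass of $|\mu|$. A {\em list} is a finite, possibly empty, sequence of states. Both theorems rest on the following two lemmas.

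\begin{lemma}\label{renewal}
There is an absolute $\varepsilon_{0}\in(0,1/100)$ with the following property. Take finitely many lists, of lengths $n_{j}$ and total length $n$, and let $0<\delta\le1$. Put $x_{j}:=\delta n_{j}$, $H:=\delta n$, and assume that
\begin{equation}\label{small}
H\ge100,\qquad\textstyle\sum_{j}\min(x_{j}^{2},x_{j})\le\varepsilon_{0}H.
\end{equation}
Let $\nu$ give each entry of list $i$ the mass $\delta\psi_{i}$, where $\psi_{i}:=\int_{0}^{1}\prod_{j\ne i}(1-ux_{j})\,\dd u$.\\
{\rm(a)} The measure $\nu$ is nonnegative and its mass is within $e^{-H/2}$ of one.\\
{\rm(b)} Concatenate the lists in uniformly random order. Let $p$ be the law of the entry at place $\kappa$, where $\kappa$ is an independent random integer in $[0.4n,0.6n]$. Then
\[
\|p-\nu\|_{1}\le Cn\Big[e^{-cH}+\int_{\delta}^{\pi}|\E e^{\ii\omega\kappa}|\exp\Big\{-\frac1{20}\sum_{j}(1-\cos\omega n_{j})\Big\}\dd\omega\Big].
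\]
\end{lemma}

When all $x_{j}\le1$, the measure $\nu$ has a simple meaning. Let every list independently {\em nominate} at most one of its entries, each with probability $\delta$. Then $\nu$ is the defective law of the first nominee when the lists are in random order. Closely related rules for choosing among independent draws are studied by Shin et al.\ (2026).

\begin{proof}
(a) By \eqref{small}, every $x_{j}\le H/100$. For $u\in[0,1]$ we have $|1-ux|\le e^{-ux}$ if $x\le1$, and $|1-ux|\le e^{ux}$ always. Hence $|\prod_{j}(1-ux_{j})|\le e^{-uH/2}$. The mass of $\nu$ is $1-\prod_{j}(1-x_{j})$, as is seen by differentiating this product in $u$.

Now fix $i$ and remove list $i$ from all sums and products, including $H$. This changes $H$ by at most one per cent, the second inequality of \eqref{small} holds with $2\varepsilon_{0}$, and the bound on the product remains valid. For $u\le4/H$ all factors are nonnegative and the product is at least $(1-uH)_{+}$. Thus $\psi_{i}\ge1/(2H)-2e^{-2}/H>0$.

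(b) Following Owen (1972), order the lists by independent uniform labels $U_{j}$, and let $S(u):=\sum_{j}x_{j}\one\{U_{j}\le u\}$. Given $\kappa$, entry $a$ of list $i$ is read with probability $\int_{0}^{1}\Prob\{S(u)=y\}\dd u$, where $y:=\delta(\kappa-a)\in[H/4,3H/4]$.

We first evaluate a smoothed version of this integral. Put
\[
g(x):=\frac{\sin2x}{\pi x}e^{-2x^{2}/H},\qquad
\hat g(z):=\int g(x)e^{zx}\dd x=\sqrt{\frac{H}{8\pi}}\int_{-2}^{2}e^{H(z+\ii v)^{2}/8}\dd v.
\]
For real $\omega$, $\hat g(\ii\omega)$ is the probability that a $\mathcal N(\omega,4/H)$ variate lies in $[-2,2]$. It is therefore at least $1-2e^{-H/8}$ for $|\omega|\le1$, and at most $e^{-H(|\omega|-2)^{2}/8}$ for $|\omega|\ge2$. Also $|\hat g(b+\ii\omega)|\le e^{H/8}\hat g(\ii\omega)$ for real $|b|\le1$.

Consider the entire function
\[
P(z,w):=\prod_{j}\Big(1-w\,\frac{1-e^{-zx_{j}}}{z}\Big),\qquad\mbox{so that }\E e^{-zS(u)}=P(z,uz).
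\]
For $|z|,|w|\le7$, factor $j$ multiplied by $e^{wx_{j}}$ equals $1+O(x_{j}^{2})$ if $x_{j}\le1$, and has modulus at most $e^{21x_{j}}$ in any case. If $\varepsilon_{0}$ is small enough, it follows that
\begin{equation}\label{Pbound}
|P(z,w)|\le\exp\{-H\,{\rm Re}\,w+H/16\},\qquad|z|,|w|\le7.
\end{equation}
By Laplace inversion,
\[
\int_{0}^{1}\E g(S(u)-y)\,\dd u=\frac1{2\pi\ii}\int_{{\rm Re}\,z=1}e^{zy}\hat g(z)\Big\{\frac1z\int_{0}^{z}P(z,w)\,\dd w\Big\}\dd z.
\]
The expression in braces has modulus at most one, so the part $|{\rm Im}\,z|>6$ contributes $O(e^{-H})$. On the remaining segment replace $\int_{0}^{z}P\,\dd w$ by $\Psi(z):=\int_{0}^{1}P(z,w)\dd w$. The difference is an integral along ${\rm Re}\,w=1$, so by \eqref{Pbound} the error is $O(e^{(3/4+1/8-1+1/16)H})=O(e^{-H/16})$.

Next move the segment to the other three sides of the rectangle with corners $\pm1\pm6\ii$, on which $|\Psi|\le e^{H/16}$. The left side contributes $O(e^{(-1/4+1/8+1/16)H})$ and the horizontal sides $O(e^{-H})$. The residue at zero is $\hat g(0)\Psi(0)=\hat g(0)\psi_{i}$. Hence
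\begin{equation}\label{smooth}
\int_{0}^{1}\E g(S(u)-y)\,\dd u=\psi_{i}+O(e^{-H/16}).
\end{equation}

It remains to compare $\Prob\{S(u)=y\}$ with $\delta\,\E g(S(u)-y)$. For $u<1/16$, \eqref{Pbound} gives $\E e^{S(u)}\le e^{H/8}$, so $\Prob\{S(u)\ge H/5\}\le e^{-3H/40}$. Since $|g|\le1$, and $|g(x)|\le e^{-H/200}$ for $|x|\ge H/20$, both quantities are $O(e^{-cH})$. The same holds for $u>15/16$, because $H-S(u)$ is distributed as $S(1-u)$. For the other values of $u$, write the difference as
\[
\frac{\delta}{2\pi}\int\big[\one\{|\omega|\le\pi/\delta\}-\hat g(\ii\omega)\big]e^{\ii\omega y}\,\E e^{-\ii\omega S(u)}\dd\omega.
\]
The ranges $|\omega|\le1$ and $|\omega|>\pi/\delta$ contribute $O(e^{-H/8})$. In between, average over $\kappa$ and use
\[
|1-u+ue^{\ii\vartheta}|\le e^{-u(1-u)(1-\cos\vartheta)},\qquad u(1-u)\ge1/20.
\]
Rescale $\omega$ by $\delta$, and restore list $i$ to the sum at the cost of a factor $e^{1/10}$. Together with \eqref{smooth}, summation over the $n$ entries proves (b).
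\end{proof}

For a given $r$, a {\em run} is a set of $r$ consecutive indices, and $I_{b}:=\{(b-1)r+1,\ldots,br\}$.

\begin{lemma}\label{runs}
Consider an exchangeable sequence of $m\ge qr$ lists, possibly carrying further labels, with a nonrandom total length $n$. Let $\rho\ge1$, and let $0=k_{0}<k_{1}<\cdots<k_{q+1}=n+1$ have gaps at least $4\rho$. There are random disjoint runs $J_{1},\ldots,J_{q}$ such that:\\
{\rm(a)} the lists in $J_{1},\ldots,J_{q}$ have the same joint law as those in $I_{1},\ldots,I_{q}$;\\
{\rm(b)} shuffling the lists independently and uniformly within each $J_{b}$ leaves the law of the sequence unchanged;\\
{\rm(c)} if every run has total length in $[0.95\rho,1.05\rho]$ and no list is longer than $\rho/20$, then place $k_{b}$ of the concatenation falls in $J_{b}$, at a place between $0.45\rho$ and $0.5\rho$ counted from the start of $J_{b}$.
\end{lemma}

\begin{proof}
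Let $S_{j}$ be the total length of the first $j$ lists. Put $\tau_{0}:=-r$,
\[
\tau_{b}:=\min\{j\ge\tau_{b-1}+r:\ S_{j}\ge k_{b}-\rho/2\ \mbox{ or }\ j=m-(q-b+1)r\},
\]
and $J_{b}:=\{\tau_{b}+1,\ldots,\tau_{b}+r\}$.

The predictable sampling theorem (Kallenberg, 1988) states that the terms of an exchangeable sequence at distinct random indices $\sigma_{1},\ldots,\sigma_{l}$ have the law of its first $l$ terms, provided that each event $\{\sigma_{i}=j\}$ is determined by the terms before the $j$th. This gives (a). A permutation within the runs does not alter the $S_{j}$ used to define the $\tau_{b}$. Decomposing according to the values of the $\tau_{b}$ therefore gives (b).

On the event in (c) we have $S_{m-(q-b+1)r}\ge n-1.05\rho(q-b+1)\ge k_{b}$ and, inductively, $S_{\tau_{b-1}+r}\le k_{b-1}+\rho<k_{b}-\rho/2$. So $\tau_{b}$ is the first passage time over $k_{b}-\rho/2$, and the overshoot is at most $\rho/20$.
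\end{proof}

For Theorem \ref{main} we need two more lemmas, on the sizes of the families. Let $n_{j}$ be the size of family $j$ in generation $T$, and put
\[
V_{j}(t):=\gamma_{t}^{j}(h_{t,T}),\qquad V_{j}:=V_{j}(T)=Z_{T}n_{j}.
\]
A set $J$ in place of $j$ denotes the sum over $j\in J$. Fix $\varepsilon_{1}:=\min(\varepsilon_{0}/3,10^{-4})$ and
\[
K:=16BT,\qquad\varepsilon:=\varepsilon_{1}/B,\qquad R:=24K/\varepsilon,\qquad\theta:=\varepsilon_{1}/R.
\]
Both $R$ and $1/\theta$ are constant multiples of $B^{2}T$. Let $\Omega_{t}:=\{|Z_{s}-1|\le0.01\mbox{ for all }s\le t\}$.

\begin{lemma}\label{conc}
Assume multinomial resampling and \eqref{B}. Let $J$ be any set of families and $t\le t'\le T$.\\
{\rm(a)} For $|\lambda|\le1/K$, $\E[\exp\{\lambda\gamma_{t}^{J}(h_{t,t'})\};\Omega_{t}]\le\exp\{(\lambda+K\lambda^{2})|J|\}$.\\
{\rm(b)} Each of the three events
\[
\gamma_{t}^{J}(h_{t,t'})>1.01|J|,\qquad\gamma_{t}^{J}(h_{t,t'})<0.99|J|,\qquad\sum_{j\in J}V_{j}(t)\one\{V_{j}(t)>R\}>\varepsilon|J|,
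\]
intersected with $\Omega_{t}$, has probability at most $e^{-|J|/R}$.
\end{lemma}

\begin{proof}
(a) Given $\mathcal F_{s}$ and on $\Omega_{s+1}$, the variable $\gamma_{s+1}^{J}(h_{s+1,t'})$ is a sum of independent terms in $[0,2B]$. By \eqref{pair} its mean is $\gamma_{s}^{J}(h_{s,t'})$. Since $e^{x}\le1+x+x^{2}$ for $x\le1$,
\[
\E[\exp\{\lambda\gamma_{s+1}^{J}(h_{s+1,t'})\}\,|\,\mathcal F_{s}]\le\exp\{(\lambda+2B\lambda^{2})\gamma_{s}^{J}(h_{s,t'})\},\qquad|\lambda|\le2/K.
\]
The initial draw obeys the same bound, with mean $|J|$. We apply the map $\lambda\mapsto\lambda+2B\lambda^{2}$ at most $T+1\le2T$ times. Starting from $|\lambda|\le1/K$, all iterates remain in $[\lambda,\lambda+K\lambda^{2}]\subset[-2|\lambda|,2|\lambda|]$.

(b) For the first two events use Markov's inequality with $\lambda=\pm1/(200K)$. For the third, put $\varrho:=e^{-R/(2K)}\le\varepsilon/12$ and note that $e^{(v-R/2)_{+}/K}\le1-\varrho+\varrho e^{v/K}$ for $v\ge0$. Expanding the product over $J$ and applying (a) to each subset gives
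\[
\E\Big[\exp\Big\{\frac1K\sum_{j\in J}(V_{j}(t)-R/2)_{+}\Big\};\Omega_{t}\Big]\le(1-\varrho+\varrho e^{2/K})^{|J|}\le e^{\varepsilon|J|/(4K)}.
\]
On the third event the sum exceeds $\varepsilon|J|/2$, and Markov's inequality applies again.
\end{proof}

Fix $r\le N/4$. Let $\mathcal G$ be the event that $\Omega_{T}$ occurs and none of the events in Lemma \ref{conc}(b) does, for any run $J$, any $t\le T$ and $t'\in\{\min(t+1,T),T\}$. Since $NZ_{t+1}=\sum_{j}\gamma_{t}^{j}(G_{t})$, we have
\begin{equation}\label{good}
\Prob(\Omega_{t}\setminus\Omega_{t+1})\le2e^{-N/R},\qquad\Prob(\mathcal G^{c})\le CNTe^{-r/R}.
\end{equation}

\begin{lemma}\label{aper}
For a run $J$ and $\alpha\ge\theta$, put $F_{t}:=\sum_{j\in J}\{1-\cos\alpha V_{j}(t)\}$. Then
\[
\E[e^{-F_{T}/20};\mathcal G,\ \alpha Z_{T}\le\pi]\le C\exp\{-cr/(B^{5}T)\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_{t}\in\mathcal F_{t}$ be the event that $\Omega_{t+1}$ occurs and the conditions defining $\mathcal G$ hold for $J$ at time $t$. We work conditionally on $\mathcal F_{t}$ and on this event. By \eqref{pair}, $N\Prob\{I\in J\}=\gamma_{t}^{J}(G_{t})/Z_{t+1}\le1.03r\le N/2$.

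Suppose first that $\chi:=\alpha^{2}BR\le1/10$. The variable $V_{j}(t+1)$ is a sum of $N$ independent copies of $Y_{j}:=Z_{t+1}h_{t+1,T}(X)\one\{I=j\}\in[0,2B]$. It has mean $V_{j}(t)$ and variance $\sigma_{j}^{2}\le2BV_{j}(t)$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_{j\in J}\sigma_{j}^{2}\ge\frac N2\,\E Y_{J}^{2}\ge\frac{V_{J}(t)^{2}}{2N\Prob\{I\in J\}}\ge\frac r3.
\]
The fourth central moment of $V_{j}(t+1)$ is at most $3\sigma_{j}^{4}+4B^{2}\sigma_{j}^{2}$. If $V_{j}(t)\le R$, the third absolute central moment is therefore at most $\sigma_{j}^{2}\sqrt{10BR}\le\sigma_{j}^{2}/\alpha$, and Taylor's formula yields
\[
\E\{1-\cos\alpha V_{j}(t+1)\}\ge(1-\chi)\{1-\cos\alpha V_{j}(t)\}+\alpha^{2}\sigma_{j}^{2}/3.
\]
If $V_{j}(t)>R$, the same holds with $-\alpha^{2}\sigma_{j}^{2}/2$ as the last term, and these $\sigma_{j}^{2}$ sum to at most $2\varepsilon_{1}r$. Hence $\E F_{t+1}\ge(1-\chi)F_{t}+\alpha^{2}r/10$.

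Omitting one of the $N$ pairs $(I,X)$ changes $F_{t+1}$ by at most $\alpha Y_{J}$. The martingale obtained by revealing the pairs one at a time thus has increments bounded by $4\alpha B$. Its conditional variances sum to at most $N\alpha^{2}\E Y_{J}^{2}\le3B\alpha^{2}r$. For $0\le\lambda\le\lambda_{0}:=1/(60B)$ we obtain
\[
\E[e^{-\lambda F_{t+1}}|\mathcal F_{t}]\le\exp\{-\lambda(1-\chi)F_{t}-\lambda\alpha^{2}r/20\}\quad\mbox{on }\mathcal G_{t}.
\]
Iterating backwards from $\lambda=\lambda_{0}\le1/20$ bounds the expectation in the lemma by
\[
\exp\Big\{-\frac{\lambda_{0}\alpha^{2}r}{20}\sum_{i=0}^{T-1}(1-\chi)^{i}\Big\}\le\exp\Big\{-\frac{\lambda_{0}r}{40}\min\Big(\theta^{2}T,\frac1{BR}\Big)\Big\},
\]
which is of the required form.

If $\chi>1/10$, we use the last step only. Given $\mathcal F_{T-1}$, the $n_{j}$ are distributed as independent Poisson variates with means $\mu_{j}=V_{j}(T-1)/Z_{T}$, conditioned to sum to $N$. As $\mu_{J}\le N/2$, Stirling's formula shows that the law of $(n_{j})_{j\in J}$ is at most $C$ times the unconditioned one. Under the latter, for $\omega=\alpha Z_{T}\le\pi$ and $V_{j}(T-1)\le R$,
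\[
\E(1-\cos\omega n_{j})\ge1-e^{-\mu_{j}(1-\cos\omega)}\ge cV_{j}(T-1)/(BR).
\]
These $V_{j}(T-1)$ sum to at least $r/2$. Since $e^{-y/20}\le1-y/40$ on $[0,2]$, the expectation in the lemma is at most $Ce^{-cr/(BR)}$.
\end{proof}

\noindent
{\it Proof of Theorem \ref{main}.}
Let $r:=\lfloor d/4\rfloor$, so that $qr\le N/4$. We may assume that $\theta r\ge200$ and $4qe^{-\theta r/4}\le1$, since otherwise the bound is trivial for suitable constants. In particular $T\le N$. For a run $J$ define the signed measure
\[
\nu_{J}:=\theta\sum_{i\in J}\gamma_{T}^{i}\int_{0}^{1}\prod_{j\in J\setminus\{i\}}(1-u\theta V_{j})\,\dd u.
\]
This is the measure of Lemma \ref{renewal} with $\delta=\theta Z_{T}$ and $x_{j}=\theta V_{j}$. In each term of $\bigotimes_{b}\nu_{I_{b}}$ every family occurs at most once. By Lemma \ref{joint}, there is a constant $a$ such that
\begin{equation}\label{exact}
\E\textstyle\bigotimes_{b}\nu_{I_{b}}=a\,\pi^{\otimes q}.
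\end{equation}

Call $J$ {\em regular} if $|V_{J}-r|\le r/100$ and $\sum_{j\in J}V_{j}\one\{V_{j}>R\}\le\varepsilon r$. Then $H=\theta V_{J}\ge100$ and $\sum\min(x_{j}^{2},x_{j})\le\theta RH+\theta\varepsilon r\le\varepsilon_{0}H$. Thus \eqref{small} holds, and so does Lemma \ref{renewal}(a), which involves only the $x_{j}$. Let $\bar\nu_{J}$ be $\nu_{J}$ divided by its mass if $J$ is regular, and let $\bar\nu_{J}:=\pi$ otherwise. We compare both the law in the theorem and \eqref{exact} with $\E\bigotimes_{b}\bar\nu_{I_{b}}$.

Apply Lemma \ref{runs} with $\rho=r$ to the families of generation $T$, each labelled with $Z_{T}$. On $\mathcal G$ all runs are regular and the event in part (c) occurs. After the shuffle of part (b), the particles at places $k_{1},\ldots,k_{q}$ are conditionally independent, and Lemma \ref{renewal}(b) applies to each of them. Substitute $\omega=\alpha Z_{T}$, so that $\theta\le\alpha\le4$, bound the sum of the errors over $J_{1},\ldots,J_{q}$ by the sum over all runs, and use Lemma \ref{aper}. With \eqref{good} and Lemma \ref{runs}(a), this gives
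\begin{equation}\label{first}
\big\|\Prob\{(X_{T}^{k_{b}})_{b\le q}\in\cdot\}-\E\textstyle\bigotimes_{b}\bar\nu_{I_{b}}\big\|_{1}\le CN^{2}e^{-cr/(B^{5}T)}.
\end{equation}

We always have $1+\|\nu_{J}\|_{1}\le\prod_{j\in J}(1+\theta V_{j})\le e^{\theta V_{J}}$. Consequently
\[
e_{b}:=\|\nu_{I_{b}}-\bar\nu_{I_{b}}\|_{1}\le e^{-\theta r/4}+g_{b},\qquad g_{b}:=e^{\theta V_{I_{b}}}\one\{I_{b}\mbox{ is irregular}\}.
\]
Suppose that $s\ge1$ specified runs among the $I_{b}$ are irregular. Then at least $s/3$ of them violate the same one of the three inequalities, and so does their union. By Lemma \ref{conc}(b), this happens within $\Omega_{T}$ with probability at most $6^{s}e^{-sr/(3R)}$. The Cauchy--Schwarz inequality and Lemma \ref{conc}(a) now bound the expectation on $\Omega_{T}$ of the product of their $g_{b}$ by
\[
(3e^{2\theta r-r/(6R)})^{s}\le(3e^{-\theta r})^{s}.
\]
Since $\|\bigotimes_{b}\nu_{I_{b}}-\bigotimes_{b}\bar\nu_{I_{b}}\|_{1}\le\prod_{b}(1+e_{b})-1$, the expectation of this distance on $\Omega_{T}$ is at most $(1+4e^{-\theta r/4})^{q}-1\le8qe^{-\theta r/4}$.

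Off $\Omega_{T}$, bound the same distance by $2D_{T}$, where $D_{t}:=\prod_{j\le N}\{1+\theta V_{j}(t)\}$. By \eqref{multi}, $D_{t}$ is a supermartingale. As $\Omega_{t}\setminus\Omega_{t+1}\in\mathcal F_{t}$, Lemma \ref{conc}(a) and \eqref{good} give
\[
\E[D_{T};\Omega_{t}\setminus\Omega_{t+1}]\le\E[D_{t};\Omega_{t}\setminus\Omega_{t+1}]\le e^{2\theta N}(2e^{-N/R})^{1/2}\le2e^{-\theta N}.
\]

Summing over $t$, we find that \eqref{first} remains true with $a\pi^{\otimes q}$ as the second measure. Comparison of total masses allows us to replace $a$ by one. Finally, the distance in the theorem is at most one and hence at most its own square root, which turns $N^{2}$ into $N$.\qed

\vspace*{3ex}

\noindent
{\it Proof of Proposition \ref{sharp}.}
Let $p:=\lfloor(\log N)/40\rfloor$. If a family has size $n$, its next size $n'$ is binomial with parameters $N$ and $n/N$. For $1\le i\le p$,
\[
\E\{(n')_{i}\,|\,n\}=\frac{(N)_{i}}{N^{i}}\,n^{i}\ge\Big(1-\frac{p^{2}}N\Big)\Big\{(n)_{i}+\binom i2(n)_{i-1}\Big\}.
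\]
Since $p\le T/2$ and $p^{2}T\le N/2$ for large $N$, iteration gives
\[
\E n_{1}^{p}\ge\frac12\binom T{p-1}\prod_{i=2}^{p}\binom i2\ge2m^{p},\qquad m:=\frac T4\Big(\frac{p!}T\Big)^{1/p}\ge cT\log N.
\]
Lemma \ref{conc}(a) gives $\E e^{n_{1}/(16T)}\le1+1/T$, so $\E n_{1}^{2p}\le(2p)!(16T)^{2p}/T$. By the Paley--Zygmund inequality, $\Prob\{n_{1}\ge m\}\ge128^{-2p}/T\ge N^{-3/4}$.

Increasing functions of two different multinomial counts are negatively correlated (Joag-Dev and Proschan, 1983), and the binomial transition maps increasing functions to increasing functions. By backward induction, the events $\{n_{j}\ge m\}$ are pairwise negatively correlated. Chebyshev's inequality shows that one of them occurs with probability at least $1-N^{-1/4}$. If $4d\le m$, such a family contains two of the places $d,\ldots,qd$, and the two particles are equal.\qed

\vspace*{3ex}

\noindent
{\it Proof of Lemma \ref{blocks}.}
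(a) Fix the genealogy up to generation $t$, the $m+1$ cuts of order $t$, and for each of these the chain of links, one in every generation $s<t$, from which it derives. Call these links {\em joints}. They divide the genealogy into two ends and $m$ sections. In generation $s<t$ a section consists of a joint and the particles before the next joint, and in generation $t$ it is a block. Children belong to the section of their parent. Attach $U_{s}^{k}$ to particle $k$ of generation $s+1$.

The joints are childless, so their states can be integrated out. On the event that the fixed structure occurs, the law of the remaining variables is the product of four factors: the transition kernels, with marks, of the particles other than joints; the law of the $U$'s; a measure $\beta\,\dd v$ on $[1-\beta,1+\beta]$ for the weight of each joint; and the indicator that these variables produce the structure.

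In each generation $s<t$, replace the weights of the $m+1$ joints by $W_{s},z_{s,1},\ldots,z_{s,m}$. Here $z_{s,j}$ is the right endpoint of the interval of the joint of section $j$, minus the cut $k$ of which that joint is the link. The Jacobian is $\Lambda_{s}^{-m}$, a function of $W_{s}$ alone. Measured from $k$, the reading times of a section and the intervals of its particles other than the joint are now determined by $\Lambda_{s}$ and the section's own variables. The two ends are anchored at $0$ and $N$.

The indicator is therefore a product of one condition for each end and one for each section, the latter having the same form for all sections. For every $s<t$ it requires that each reading time falls in the interval of the prescribed parent, and that the outer endpoints of the non--joint intervals and the first and last $U$ lie where Definition \ref{cut} requires. It also requires that there is no further cut of order $t$ inside; the whole chain of links of such a cut would lie inside the section.

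The only constraints involving two sections are that the weights of the joints lie in $[1-\beta,1+\beta]$. On $\mathcal E_{t}$ these follow from the others, since the interval of a joint has length between $1-\beta/2$ and $1-\beta/4$. Now permute the sections, each with its own structure and variables, keeping the ends and all $W_{s},u_{s}$ fixed. This preserves $\mathcal E_{t}$ and the measure on it, which proves (a).

(b) We use induction on $t$. The case $t=0$ is trivial, and we may take $\ell$ large. In this proof, extend $(U_{t}^{k})$ to all integers $k$ and allow any integer $k$ in the definition of a link of generation $t$. On $\mathcal E_{t+1}$ all intervals have length at most $2B$. Hence $[s_{t}^{k},s_{t}^{k+\ell}]$ contains the intervals of $2\ell'$ consecutive particles, where $\ell':=\lfloor\ell/(5B)\rfloor$. Different links among these define different cuts in $\{k,\ldots,k+\ell-1\}$. By a union bound, it suffices to find $c\ell$ links among any $2\ell'$ given consecutive particles of generation $t$.

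Condition on the earlier generations, on the choice of parents for generation $t$, and on $u_{t}$. This fixes the cuts of order $t$. By the induction hypothesis, we may assume that there are $c\ell$ such cuts $i$ with particle $i+1$ in the first half of the given stretch. Keep a fixed fraction of them, all larger than $m_{0}$ and more than $m_{0}$ apart. The constant $m_{0}$ is chosen so that, whenever $|\Lambda-1|\le\beta/4$, the fractional part of $\Lambda$ times a sum of $m_{0}$ independent $\mathcal U(1-\beta,1+\beta)$ variates has density at least $1/2$.

First replace $\Lambda_{t}$ by such a constant $\Lambda$. Given the particles up to $i-m_{0}$, there is a probability bounded below that the next $m_{0}+1$ are marked and that the endpoints of particle $i+1$ satisfy Definition \ref{cut} for some $k$. So $c\ell$ of the chosen cuts succeed, except with probability $Ce^{-c\ell}$. The conditions on $U_{t}^{k},U_{t}^{k+1}$ are automatic for systematic resampling. For stratified resampling they hold with probability $(\beta/4)^{2}$, independently of the weights and independently for disjoint pairs. Hence, for some $c'>0$, the event $A(\Lambda)$ that the first half contains fewer than $c'\ell$ links has probability at most $Ce^{-c\ell}$.

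The event $A(\Lambda)$ does not involve the particles of the second half. For such a particle $j$, integration over its weight gives
\[
\Prob\{A(\Lambda_{t}),\ |\Lambda_{t}-1|\le\beta/4,\ j\mbox{ is marked}\}\le\beta\int_{|N/W-1|\le\beta/4}\Prob\{A(N/W)\}\,\dd W\le CNe^{-c\ell}.
\]
Some particle of the second half is marked, except with probability $e^{-c\ell}$. Summing over $j$ completes the induction.\qed

\vspace*{3ex}

\noindent
{\it Proof of Theorem \ref{systematic}.}
Put $L:=\lfloor d^{1/5}\rfloor$, so that $N\ge L^{5}$. We may assume that $L$ exceeds any given constant. Call a quantity {\em negligible} if it is at most $CN^{C}e^{-cL}$, and two laws {\em close} if their distance is negligible. We prove by induction that for each $t\le T$ there is an integer constant $A_{t}$ such that
\begin{equation}\label{ind}
\mbox{the law of $(X_{t}^{k_{1}},\ldots,X_{t}^{k_{q}})$ is close to $\eta_{t}^{\otimes q}$ for all $A_{t}L^{4}$--spaced indices.}
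\end{equation}
This suffices, since $d\ge A_{T}L^{4}$ and the power of $N$ can be reduced to one by taking a root. For $t=0$ take $A_{0}=1$. Assume \eqref{ind} up to some $t<T$, and put
\[
D:=(A_{t}+10)L^{4},\qquad q':=\lfloor N/D\rfloor-1\ge cL,\qquad A_{t+1}:=\lceil8B(A_{t}+10)\rceil.
\]

{\it Step 1: the blocks.} Apart from at most $2D=O(N/L)$ indices at the ends, $\{1,\ldots,N\}$ splits into $D$--spaced progressions with at least $cL$ terms each. For $s\le t$, \eqref{ind} and Hoeffding's inequality show that the average of $G_{s}$ along each progression is within $\beta/10$ of one, except with negligible probability. So the complement of $\mathcal E_{t+1}$ has negligible probability. By Lemma \ref{blocks}(b), we may also assume that no block or end piece of generation $t$ has more than $L$ particles.

Condition on these events, the end pieces, the unordered collection of blocks and the reading times $s_{t}^{k}$. This fixes $\Lambda_{t}$. By Lemma \ref{blocks}(a), the blocks are in uniformly random order. Let $r:=L^{3}$ and $\delta:=\varepsilon_{0}/L$; there are at least $N/L-2\ge q'r$ blocks. Let every block independently nominate at most one of its particles, each with probability $\delta$. Denote the nominees, from left to right, by $Y_{1},Y_{2},\ldots$, continuing with an arbitrary state when they run out.

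{\it Step 2: the nominees are nearly independent.} Read generation $t$ at the places $bD+\kappa_{b}$, $b\le q'$, where the $\kappa_{b}$ are independent binomial variates with parameters $\lfloor r/50\rfloor$ and $1/2$. Apply Lemma \ref{runs} to the blocks and the places $bD$, counted from the first block. Take $\rho\in[L^{3},L^{4}]$ to be $r$ times the mean block length. The event in part (c) fails with negligible probability, because Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963).

In Lemma \ref{renewal} we then have $x_{j}\le\varepsilon_{0}$, $H\ge cL^{2}$, and $|\E e^{\ii\omega\kappa_{b}}|\le e^{-cr\delta^{2}}\le e^{-cL}$ for $\delta\le\omega\le\pi$. Denote its measure for the run $J$ by $\nu_{J}$, which is a subprobability. It follows that the law of the particles read is close to $\E\bigotimes_{b}\nu_{I_{b}}$.

This measure is the law of the first nominees of $I_{1},\ldots,I_{q'}$, on the event that each of these runs has one. That event fails with negligible probability, since the measure is close to a probability law. Given the places of the nominating blocks, the nominees are in uniformly random order. The measure is therefore also the law of $(Y_{1},\ldots,Y_{q'})$ on the same event. Now remove the conditioning. The places read are $A_{t}L^{4}$--spaced, so \eqref{ind} shows that the law of $(Y_{1},\ldots,Y_{q'})$ is close to $\eta_{t}^{\otimes q'}$.

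{\it Step 3: the parents arise by rejection sampling.} Let $k_{1},\ldots,k_{q}$ be $A_{t+1}L^{4}$--spaced, so that $q\le q'/(4B)$. Put $\Delta:=e^{-aL}$, with a constant $a>0$ to be chosen. We may assume that $N\Delta\le1$, since otherwise the claim is trivial. Replace each particle $x$ of generation $t$ by $\lfloor G_{t}(x)/\Delta\rfloor$ copies, and read the resulting list at the places $\lfloor s_{t}^{k_{b}}/(\Lambda_{t}\Delta)\rfloor$. The accumulated rounding error is less than $N$ places. Thus the entry read is a copy of the parent of particle $k_{b}$, unless it is among the first or last $N+1$ copies of its own particle.

Repeat the argument of Step 2 for the blocks of copies, without the $\kappa_{b}$ and with $\delta':=\delta\Delta/B$ in place of $\delta$. These blocks have length at most $BL/\Delta$ and mean length at least $1/(2\Delta)$. The places read are at least $4BL^{4}/\Delta\ge4\rho$ from each other and from the end pieces. So Lemma \ref{runs} applies as before, and again $x_{j}\le\varepsilon_{0}$ and $H\ge cL^{2}$.

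Only the integral in Lemma \ref{renewal}(b) needs a new estimate. By Lemma \ref{runs}(a), it is enough to bound its unconditional mean for the run $I_{1}$. Given the earlier generations and the choice of parents, the cuts are fixed and the numbers $n_{j}$ of copies in the blocks are independent. Each block contains a particle. By \eqref{minor}, the law of the number of copies of that particle dominates $\beta^{2}$ times a uniform law on at least $\beta/\Delta$ consecutive integers. For $\delta'\le\omega\le\pi$ it follows that
\[
|\E e^{\ii\omega n_{j}}|\le1-c\min\{1,(\omega/\Delta)^{2}\}\le1-c/L^{2}.
\]
The integral thus has mean at most $Ce^{-cr/L^{2}}=Ce^{-cL}$, where $c$ does not depend on $a$. The factor $n$ in Lemma \ref{renewal}(b) is at most $BN/\Delta$, so the error is negligible once $a$ is small enough. The measure $\nu_{J}$ gives the first and last $N+1$ copies of all particles a total mass of at most $2N(N+1)\delta'$, which is negligible too.

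The law of the $q$ parents is therefore close to that of the first $q$ nominees when each copy is nominated with probability $\delta'$. Put $G':=\Delta\lfloor G_{t}/\Delta\rfloor$. Nominating copies in this way is the same as nominating particles as in Step 1 and then retaining each $Y_{i}$ with probability $G'(Y_{i})/B$.

By Step 2 we may replace $Y_{1},\ldots,Y_{q'}$ by independent draws from $\eta_{t}$. Each is retained with probability at least $1/(2B)$, so at least $q$ are retained, except with probability $e^{-cq'}$. The retained values are independent with law $G'\eta_{t}/\eta_{t}(G')$, which is within $O(\Delta)$ of $G_{t}\eta_{t}$. Hence the law of the parents is close to $(G_{t}\eta_{t})^{\otimes q}$. Applying $M_{t+1}$ independently to each of them gives \eqref{ind} for $t+1$.\qed

\section*{References}

\begin{small}
\begin{description}
\item Andral C., Douc R., Marival H. and Robert C.P. 2024. The importance Markov chain. Stochastic Processes and their Applications 171: 104316.
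\item Andrieu C., Doucet A. and Holenstein R. 2010. Particle Markov chain Monte Carlo methods. Journal of the Royal Statistical Society, Series B 72: 269--342.
\item Andrieu C., Lee A. and Vihola M. 2018. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. Bernoulli 24: 842--872.
\item Carpenter J., Clifford P. and Fearnhead P. 1999. Improved particle filter for nonlinear problems. IEE Proceedings -- Radar, Sonar and Navigation 146: 2--7.
\item C\'erou F., Del Moral P. and Guyader A. 2011. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 47: 629--649.
\item Chan H.P., Del Moral P. and Jasra A. 2014. A sharp first order analysis of Feynman--Kac particle models. arXiv:1411.3800.
\item Del Moral P. 2004. Feynman--Kac Formulae. Springer--Verlag, New York.
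\item Del Moral P., Doucet A. and Peters G.W. 2007. Sharp propagation of chaos estimates for Feynman--Kac particle models. Theory of Probability and its Applications 51: 459--485.
\item Douc R., Capp\'e O. and Moulines E. 2005. Comparison of resampling schemes for particle filtering. arXiv:cs/0507025.
\item Gerber M., Chopin N. and Whiteley N. 2019. Negative association, ordering and convergence of resampling methods. The Annals of Statistics 47: 2236--2260.
\item Golowich N., Chen F., Rohatgi D., Singhal R., Domingo-Enrich C., Foster D.J. and Krishnamurthy A. 2026. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.
\item Gordon N.J., Salmond D.J. and Smith A.F.M. 1993. Novel approach to nonlinear/non--Gaussian Bayesian state estimation. IEE Proceedings F 140: 107--113.
\item Hoeffding W. 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58: 13--30.
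\item Joag-Dev K. and Proschan F. 1983. Negative association of random variables with applications. The Annals of Statistics 11: 286--295.
\item Kallenberg O. 1988. Spreading and predictable sampling in exchangeable sequences and processes. The Annals of Probability 16: 508--534.
\item Karjalainen J., Lee A., Singh S.S. and Vihola M. 2023. On the forgetting of particle filters. arXiv:2309.08517.
\item Kitagawa G. 1996. Monte Carlo filter and smoother for non--Gaussian nonlinear state space models. Journal of Computational and Graphical Statistics 5: 1--25.
\item Lee A. and Whiteley N. 2018. Variance estimation in the particle filter. Biometrika 105: 609--625.
\item Liu J.S. and Chen R. 1998. Sequential Monte Carlo methods for dynamic systems. Journal of the American Statistical Association 93: 1032--1044.
\item Malefaki S. and Iliopoulos G. 2005. On convergence of importance sampling and other properly weighted samples to the target distribution. arXiv:math/0505045.
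\item Neyman A. 1982. Renewal theory for sampling without replacement. The Annals of Probability 10: 464--481.
\item Nummelin E. 1978. A splitting technique for Harris recurrent Markov chains. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 43: 309--318.
\item Owen G. 1972. Multilinear extensions of games. Management Science 18: P64--P79.
\item Rubin D.B. 1987. A noniterative sampling/importance resampling alternative to the data augmentation algorithm for creating a few imputations when fractions of missing information are modest: the SIR algorithm. Journal of the American Statistical Association 82: 543--546.
\item Shin S., Pang J. and Jun K.-S. 2026. Uniform race: parameter--free approximate rejection sampling. arXiv:2609.34639.
\end{description}
\end{small}

\end{document}
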